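# Dimension-Free Local Rates for a Sparse Quasi-Newton Method with Mixed DFP–BFGS Updates and Nearly Sparse Hessians

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Cheng, Dai and Diao introduced the sparse quasi-Newton method NMCQN and gave a local superlinear convergence theorem for its DFP version. Their argument needs an exactly sparse, Lipschitz continuous Hessian and an initial matrix that is accurate in a Frobenius norm. We remove these three requirements for convex combinations of DFP and BFGS in which both weights stay away from zero. Suppose that near the solution the Hessian lies within a small relative distance $\eta$ of a positive definite matrix $G$ with the chosen pattern. Let $\Delta$ be the log-determinant divergence of the initial matrix from $G^{-1}$. Then, from a nearby starting point, $k\ge\Delta$ iterations multiply the error by at most $[C(\eta^2+\Delta/k)]^{k/2}$. Neither $C$ nor the admissible $\eta$ depends on the dimension, the pattern or the conditioning of $G$.

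Two further results cover the whole convex family, DFP included, for exactly sparse positive definite Hessians. Local Q-superlinear convergence holds for every positive definite initial matrix if the Hessian has a modulus $\omega$ with $\sum_k\omega(1/k!)^2<\infty$. This condition is sharp for every pattern that is not block diagonal. For strongly convex functions with a locally Lipschitz Hessian, a backtracking test on the gradient makes the convergence global without any change to the update.

**KEYWORDS:** Broyden family, Large-scale, Matrix completion, Quasi-Newton methods, Sparsity, Superlinear convergence.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in R^n} f(x), \tag{1}$$
with $f$ continuously differentiable. Writing $g_k=\nabla f(x_k)$, a quasi-Newton method takes the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k. \tag{2}$$
It revises $H_k$ so that $H_{k+1}y_k=s_k$, where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

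For large $n$, a general matrix $H_k$ cannot be stored. The usual remedies are limited memory (Liu and Nocedal, 1989), partitioning (Griewank and Toint, 1982) and sparse updating (Toint, 1977). The MCQN method of Yamashita (2008) follows each ordinary update by a maximum-determinant matrix completion. He proved local superlinear convergence with the DFP formula, and Dai and Yamashita (2014) extended this to Broyden's convex family. Dai and Yamashita (2011) proved global convergence for uniformly convex functions of two variables.

Cheng *et al.* (2012) reversed the two operations, so that the matrix in (2) satisfies the secant condition. Their Theorem 3.2 asserts local superlinear convergence of this method, NMCQN, with the DFP formula. Its proof has three limitations.

- The Hessian must fit the pattern exactly.
- The Hessian must be Lipschitz continuous, although only continuity is assumed in the statement.
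- The initial error must be small in the measure of Byrd and Nocedal (1989). The resulting two-norm radius for $H_0$ shrinks like $n^{-1/2}$.

More is known for dense updates. Rodomanov and Nesterov (2021) and Jin and Mokhtari (2023) give explicit rates of the type $(C/k)^{k/2}$. The first of these papers relies on two-sided spectral bounds that dense updates preserve, and such bounds are not available after a completion. Griewank (1991) proves R-superlinear convergence of partitioned BFGS without a Lipschitz Hessian. An (2026) treats a dense BFGS scheme under logarithmic moduli that violate Dini's condition.

Our main result, Theorem 3.1, compares NMCQN with an arbitrary positive definite matrix $G$ that has the chosen pattern. Assume that the Broyden parameter stays away from both endpoints, and that the Hessian is within a small relative two-norm distance $\eta$ of $G$ on a convex set containing the iterates. Then
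$$\|x_k-x_*\|_G\le e^{C\Delta}\Big[C\Big(\eta^2+\frac{\Delta}{k}\Big)\Big]^{k/2}\|x_0-x_*\|_G,\qquad k\ge1, \tag{3}$$
where $\Delta$ measures the discrepancy between $H_0$ and $G^{-1}$. The algorithm does not know $G$, so we may choose it freely.

If $H_0^{-1}$ has the pattern, the choice $G=H_0^{-1}$ gives a convergence region and a linear rate that do not depend on $n$. Another choice bounds the asymptotic rate by a constant times the distance from $\nabla^2f(x_*)$ to the pattern. When that distance is zero, convergence is R-superlinear for every $C^2$ function with a positive definite Hessian at $x_*$.

Theorems 3.2 and 3.3 assume exact sparsity and include DFP itself. The first weakens Lipschitz continuity to a series condition and allows any positive definite $H_0$. The second also allows any $x_0$, for strongly convex functions with a locally Lipschitz Hessian and a special line search.

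Section 2 describes the method and Section 3 proves these results. Section 4 shows that the order of $\eta$ in (3) is optimal, and that the series condition is sharp for patterns that are not block diagonal. In particular, continuity of the Hessian alone does not give Q-superlinear convergence, so the theorem of Cheng *et al.* needs an extra hypothesis.

## 2. The NMCQN method with Broyden's convex family

Let $F\subset\{1,\dots,n\}^2$, $n\ge2$, be symmetric and contain the diagonal. Let $\mathcal S_F$ be the space of symmetric matrices that vanish outside $F$.

For $H\succ0$, exactly one positive definite matrix $P(H)$ agrees with $H$ on $F$ and has its inverse in $\mathcal S_F$. It is the completion of maximum determinant (Grone *et al.*, 1984). Chordality of $F$ makes $P(H)$ cheap to compute, but the analysis does not need it.

For $S\succ0$ and $\sigma=s^Ty>0$, put
$$h=\frac{y^TSy}{\sigma},\qquad b=\frac{s^TS^{-1}s}{\sigma},\qquad z=Sy-hs.$$
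Broyden's convex family is
$$U_\varphi(S,s,y)=S+\frac1\sigma\Big[(1-h)ss^T-sz^T-zs^T-\frac{1-\varphi}{h}zz^T\Big],\qquad 0\le\varphi\le1. \tag{4}$$
Here $U_0$ is DFP, $U_1$ is BFGS, and $U_\varphi=(1-\varphi)U_0+\varphi U_1\succeq U_0\succ0$. We have $y^Tz=0$ and $z^TS^{-1}z=\sigma h(bh-1)$, so $bh\ge1$. Moreover,
$$\operatorname{tr}(S^{-1}U_\varphi)=n-1+b+\varphi(bh-1),\qquad \det(S^{-1}U_\varphi)=\frac{1+\varphi(bh-1)}{h}. \tag{5}$$
The trace follows from (4). The determinant is affine in $\varphi$ and takes the classical values $1/h$ and $b$ at the endpoints.

**Algorithm 2.1** *(NMCQN)*

Step 1. Choose $x_0$ and $H_0\succ0$, and put $k=0$.

Step 2. Stop if $g_k=0$.

Step 3. Select $\alpha_k>0$ and compute $x_{k+1}$ from (2).

Step 4. Select $\varphi_k\in[0,1]$ and put $H_{k+1}=U_{\varphi_k}(P(H_k),s_k,y_k)$.

Step 5. Increase $k$ by one and return to Step 2.

Fix $0<c_1<1/2$ and $c_1<c_2<1$. The strong Wolfe conditions are
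$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|. \tag{6}$$
We consider three step rules.

**(U)** $\alpha_k=1$.

**(W)** $\alpha_k$ satisfies (6), and $\alpha_k=1$ whenever the unit step does.

**(G)** For a fixed summable sequence $\nu_k>0$, $\alpha_k$ is the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$\|\nabla f(x_k+\alpha d_k)\|+\tfrac12\|\nabla f(x_k+\alpha d_k)-g_k\|\le(1+\nu_k)\|g_k\|. \tag{7}$$

The summable tolerance in (G) is borrowed from Li and Fukushima (2000). The theorem of Cheng *et al.* concerns rule (U) with $\varphi_k=0$. Asymptotic statements below refer to runs that do not stop.

## 3. Convergence analysis

Throughout, $\|\cdot\|$ is the two-norm. For $G\succ0$, define $\|x\|_G=(x^TGx)^{1/2}$ and
$$\rho(A,G)=\|G^{-1/2}AG^{-1/2}-I\|,\qquad \Psi_G(H)=\operatorname{tr}(GH)-\ln\det(GH)-n.$$
Thus $\Psi_G(H)$ is the sum of $\chi(\lambda)=\lambda-1-\ln\lambda\ge0$ over the eigenvalues of $GH$. Since $|\ln\lambda|\le1+\chi(\lambda)$,
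$$e^{-1-\Psi_G(H)}G^{-1}\preceq H\preceq e^{1+\Psi_G(H)}G^{-1}. \tag{8}$$
On compact subsets of $(0,\infty)$, $\chi(\lambda)$ is comparable to $(\lambda-1)^2$.

**Assumption 3.1** The function $f$ is twice continuously differentiable on a neighborhood of a convex set $\mathcal C$ that contains a stationary point $x_*$. There is a positive definite $G\in\mathcal S_F$ with $\rho(\nabla^2f(x),G)\le\eta$ for all $x\in\mathcal C$.

The Hessian itself may be dense. We write $G_*=\nabla^2f(x_*)$ and $\bar G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=\bar G_ks_k$.

The next three lemmas describe one iteration, with the index omitted. Put $S=P(H)$, $H_+=U_\varphi(S,s,y)$ and
$$\delta=\Psi_{S^{-1}}(H),\qquad \Gamma=\delta+\chi(h)+\ln(bh).$$
All three terms of $\Gamma$ are nonnegative.

The substitution $x\to G^{1/2}x$, $g\to G^{-1/2}g$, $H\to G^{1/2}HG^{1/2}$ commutes with (4) and preserves $\delta$, $b$ and $h$. The completion enters only through Lemma 3.1, so after that lemma we may take $G=I$. The lemma is the identity behind Yamashita's (2008) analysis; see also Kanamori and Ohara (2010).

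**Lemma 3.1** If $G\in\mathcal S_F$ is positive definite, then $\Psi_G(S)=\Psi_G(H)-\delta$.

*Proof.* The matrix $H-S$ vanishes on $F$, while $G$ and $S^{-1}$ vanish outside $F$. Hence $\operatorname{tr}(GH)=\operatorname{tr}(GS)$ and $\operatorname{tr}(S^{-1}H)=n$. Both $\delta$ and $\Psi_G(H)-\Psi_G(S)$ therefore equal $\ln\det S-\ln\det H$. □

Part (i) of the next lemma is the key inequality. It requires no bound on $H$ or $H^{-1}$.

**Lemma 3.2** Let $G\in\mathcal S_F$ be positive definite, and let $y=\bar Gs$ with $s\ne0$ and $\rho(\bar G,G)\le\eta\le1/2$.

(i) If $0<\theta\le\varphi\le1-\theta$ and $\eta\le\sqrt\theta/8$, then
$$\Psi_G(H_+)\le\Psi_G(H)-\theta\Gamma+4\eta^2/\theta.$$

(ii) For each $D>0$ there are $c_D,C_D>0$ such that, if $\varphi\in[0,1]$ and $\Psi_G(H)\le D$, then $\Gamma\le C_D$ and
$$\Psi_G(H_+)\le\Psi_G(H)-c_D\Gamma+C_D\eta^2.$$

*Proof.* Take $G=I$ and $\|s\|=1$. Then $|\sigma-1|\le\eta$ and $|s^Tz|=|(s-y)^Tz|\le\eta\|z\|$. By (4), (5) and Lemma 3.1,
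$$\begin{aligned}\Psi_G(H_+)-\Psi_G(H)={}&-\delta-\chi(h)-\ln\big(1+\varphi(bh-1)\big)\\&-\frac{(1-\varphi)\|z\|^2}{\sigma h}-\frac{2s^Tz}{\sigma}+\Big(1-\frac1\sigma\Big)(h-1).\end{aligned} \tag{9}$$
Concavity gives $\ln(1+\varphi(bh-1))\ge\varphi\ln(bh)$.

(i) We have $2\eta\|z\|-\theta\|z\|^2/h\le h\eta^2/\theta$. So the second line of (9) is at most $t(h-1)+\beta$, where
$$\beta=\frac{\eta^2}{\theta\sigma},\qquad t=1-\frac1\sigma+\beta.$$
Since $\theta\le1/2$ and $\eta\le\sqrt\theta/8$, we have $1/\sigma\le1.1$ and $|t|\le\eta/\sqrt\theta\le1/8$. Maximizing over $h>0$ gives
$$t(h-1)-\tfrac12\chi(h)\le-t-\tfrac12\ln(1-2t)\le2t^2.$$
The second line of (9) is thus at most $\chi(h)/2+4\eta^2/\theta$, which proves (i).

(ii) By Lemma 3.1 and (8), the eigenvalues of $S$ and the numbers $b,h$ lie in a compact subset of $(0,\infty)$ determined by $D$. Also $\delta\le D$, so $\Gamma$ is bounded. The identity $z^TS^{-1}z=\sigma h(bh-1)$ shows that $\|z\|^2$ is comparable to $\ln(bh)$.

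Hence the first four terms of (9) sum to at most $-c\Gamma$, and the last two are $O(\eta\sqrt\Gamma)$. Young's inequality completes the proof. □

Following Rodomanov and Nesterov (2021), we measure progress by $u=g^THg$.

**Lemma 3.3** Let $\varphi\in[0,1]$, $s=-\alpha Hg$ with $\alpha>0$, $s^Ty>0$, $g_+=g+y$ and $u_+=g_+^TH_+g_+$. There is an absolute constant $C_0$ such that
$$\|g+y/\alpha\|_H^2\le C_0\Gamma e^{C_0\Gamma}u, \tag{10}$$
$$u_+\le C_0\Gamma e^{C_0\Gamma}u\qquad\text{if }\alpha=1. \tag{11}$$
There is also a constant $C_0'$, depending only on $c_2$, such that
$$u_+\le c_2e^{C_0'\Gamma}u\qquad\text{if }|g_+^Ts|\le c_2|g^Ts|. \tag{12}$$

*Proof.* Call a positive quantity *controlled* if its logarithm is $O(1+\Gamma)$ in absolute value and tends to zero with $\Gamma$, both uniformly in all the data, including $n$.

By the definition of $\Gamma$, the numbers $h$, $bh$, $b$ and the eigenvalues of $S^{-1}H$ are controlled. So are $h'=y^THy/\sigma$ and $b'=s^TH^{-1}s/\sigma$. The matrix $S^{-1}H_+$ has $n-2$ unit eigenvalues. Formula (5) gives the sum and product of the other two, and shows that they are controlled. Therefore $H_+\preceq\Lambda H$ for a controlled $\Lambda$.

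The left side of (10), divided by $u$, equals
$$\frac{\|Hy-s\|_{H^{-1}}^2}{\sigma b'}=\frac{b'+h'-2}{b'}.$$
This proves (10) for $\Gamma\ge1$. For $\Gamma\le1$, the norms defined by $H^{-1}$ and $S^{-1}$ are uniformly equivalent, and
$$\|Sy-s\|_{S^{-1}}^2=\sigma\,\frac{(h-1)^2+bh-1}{h}=O(\sigma\Gamma),\qquad \|(H-S)y\|_{S^{-1}}^2=O(\delta h\sigma).$$
So (10) holds in this case too. Multiplying it by $\Lambda$ and enlarging $C_0$ gives (11).

Finally, put $\tau=-\sigma/g^Ts=\alpha/b'$. Expansion gives
$$g_+^THg_+=\big[(1-\tau)^2+\tau^2(b'h'-1)\big]u.$$
The condition in (12) means $|1-\tau|\le c_2$, so $u_+/u\le\Lambda[c_2^2+4(b'h'-1)]$. This bound is at most $c_2$ when $\Gamma$ is below a threshold depending on $c_2$, and it is always at most $e^{O(1+\Gamma)}$. Hence (12) holds. □

We can now prove the main result.

**Theorem 3.1** Fix $\theta\in(0,1/2]$. There are $\eta_0>0$ and $C\ge1$ with $C\eta_0^2\le1/2$, depending only on $\theta,c_1,c_2$, with the following properties. Let Assumption 3.1 hold with $\eta\le\eta_0$. Run Algorithm 2.1 with $\theta\le\varphi_k\le1-\theta$ and any $H_0\succ0$, and put $\Delta=\Psi_G(H_0)$.

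(i) Under rule (U), estimate (3) holds whenever $x_0,\dots,x_k\in\mathcal C$. All iterates lie in $\mathcal C$ if it contains the ball $\|x-x_*\|_G\le Ce^{C\Delta}\|x_0-x_*\|_G$.

(ii) Under rule (W), estimate (3) holds for all $k\ge1$ if $\mathcal C$ contains the level set $\{x:f(x)\le f(x_0)\}$.

(iii) If $\mathcal C$ contains that level set, then any steps satisfying (6) give
$$\|x_k-x_*\|_G\le Ce^{C\Delta}c_2^{k/4}\|x_0-x_*\|_G.$$

*Proof.* Take $G=I$ and $\eta_0\le\sqrt\theta/8$. Suppose that $x_0,\dots,x_k\in\mathcal C$. Then $\rho(\bar G_j,G)\le\eta$ for $j<k$, so these updates are well defined. Summing Lemma 3.2(i) gives
$$\Psi_G(H_k)+\theta\sum_{j<k}\Gamma_j\le B_k:=\Delta+4k\eta^2/\theta. \tag{13}$$
By (8),
$$\max\{\|g_k\|^2,\|d_k\|^2\}\le e^{1+B_k}u_k,\qquad u_0\le e^{1+\Delta}\|g_0\|^2. \tag{14}$$
Also $\frac12\|x-x_*\|\le\|\nabla f(x)\|\le2\|x-x_*\|$ on $\mathcal C$.

(i) Multiply the inequalities (11), and use (13) and the arithmetic–geometric mean inequality:
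$$\frac{u_k}{u_0}\le\Big(\frac{C_0B_k}{\theta k}\Big)^ke^{C_0B_k/\theta}.$$
Together with (14), this gives a constant $C_1$, depending only on $\theta$, such that
$$\max\{\|x_k-x_*\|,\|d_k\|\}\le e^{C_1\Delta}\big[C_1(\eta^2+\Delta/k)\big]^{k/2}\|x_0-x_*\|,\qquad k\ge1.$$
This is (3). If $C_1\eta_0^2\le1/2$, then
$$\big[C_1(\eta^2+\Delta/k)\big]^k\le2^{-k}e^{2C_1\Delta}.$$
Hence $\|x_{k+1}-x_*\|\le2e^{2C_1\Delta}\|x_0-x_*\|$. For $k=0$, (14) gives a bound of the same form. For $C$ large enough, induction now keeps every iterate in the stated ball.

(ii) The level set is compact and convex, so Wolfe steps exist, and the iterates stay in it. We claim that there is $\Gamma_*>0$ such that $\Gamma_k\le\Gamma_*$ implies $\alpha_k=1$, provided $\eta_0$ is small.

By (10) and the Cauchy–Schwarz inequality, $d_k^T\bar G_kd_k=(1+O(\sqrt{\Gamma_*}))u_k$. Hence $\|d_k\|^2=(1+O(\sqrt{\Gamma_*}+\eta_0))u_k$. For $0\le\alpha\le1$, as long as the segment from $x_k$ stays in the level set,
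$$\frac{d}{d\alpha}f(x_k+\alpha d_k)=-u_k\big(1-\alpha+O(\sqrt{\Gamma_*}+\eta_0)\big).$$
For small $\Gamma_*$ and $\eta_0$, integration shows that $f$ stays strictly below $f(x_k)$, so the segment cannot leave the level set before $\alpha=1$. Since $c_1<1/2$ and $c_2>0$, it also shows that the unit step satisfies (6). This proves the claim.

Thus either $\alpha_k=1$, or $\Gamma_k>\Gamma_*$ and (12) applies. In both cases (11) holds with a larger constant, and the calculation in (i) gives (3).

(iii) By (12) and (13), $u_k\le c_2^ke^{C_0'B_k/\theta}u_0$. Apply (14), and take $\eta_0$ so small that $4(1+C_0'/\theta)\eta_0^2/\theta\le\frac12\ln(1/c_2)$.

Finally, let $C$ be the largest of the constants obtained, and reduce $\eta_0$ so that $C\eta_0^2\le1/2$. □

For $k\ge\Delta$, the factor $e^{C\Delta}$ in (3) can be absorbed by enlarging the constant in the bracket. If $\mathcal C=R^n$, the theorem applies to every $x_0$ and every $H_0\succ0$.

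**Corollary 3.1** Use rule (U) with $\theta\le\varphi_k\le1-\theta$.

(i) Let Assumption 3.1 hold with $G=H_0^{-1}\in\mathcal S_F$ and $\eta\le\eta_0$ on the ball $\|x-x_*\|_G\le C\|x_0-x_*\|_G$. Then
$$\|x_k-x_*\|_G\le(\sqrt C\eta)^k\|x_0-x_*\|_G.$$
If also $G_*\in\mathcal S_F$ and the Hessian is Lipschitz continuous near $x_*$, the convergence is Q-superlinear.

(ii) Let $f$ be $C^2$ near a stationary point $x_*$ with $G_*\succ0$, and suppose that
$$\eta_*:=\inf\{\rho(G_*,G):G\in\mathcal S_F,\ G\succ0\}<\eta_0.$$
For every $H_0\succ0$ and every $x_0$ close enough to $x_*$,
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\sqrt C\,\eta_*.$$
In particular, the convergence is R-superlinear if $G_*\in\mathcal S_F$.

*Proof.* (i) The estimate is (3) with $\Delta=0$. Under the extra hypotheses, $\rho(\bar G_k,G_*)$ decays geometrically. Lemma 3.2(i), applied with $G_*$ for large $k$, shows that $\Psi_{G_*}(H_k)$ is bounded and $\Gamma_k\to0$. Then (8) and (10) give $\|g_{k+1}\|=o(\|g_k\|)$.

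(ii) Theorem 3.1(i) gives $x_k\to x_*$. For any $\eta\in(\eta_*,\eta_0]$, Assumption 3.1 holds for some $G$ on a ball about $x_*$. Apply (3) from an index after which all iterates lie in this ball, and then let $\eta\downarrow\eta_*$. □

The remaining two theorems allow every $\varphi_k\in[0,1]$.

**Theorem 3.2** Let $f$ be $C^2$ near a stationary point $x_*$, with $G_*\in\mathcal S_F$ positive definite. Suppose that $\|\nabla^2f(x)-G_*\|\le\omega(\|x-x_*\|)$ near $x_*$, where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and
$$\sum_{k\ge1}\omega(1/k!)^2<\infty. \tag{15}$$
For every $D>0$ there is $\tau_x>0$ with the following property. If $\Psi_{G_*}(H_0)\le D$ and $\|x_0-x_*\|\le\tau_x$, then Algorithm 2.1 with rule (U) satisfies
$$\sum_k\Big(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\Big)^2<\infty.$$
In particular, it converges Q-superlinearly.

*Proof.* Write $r_k=\|x_k-x_*\|$ and $\Psi_k=\Psi_{G_*}(H_k)$. Note that (15) implies $\omega(0+)=0$.

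If $\Psi_k\le D+1$ and $r_k$ is small, then (8) gives $r_{k+1}=O(r_k)$. Lemma 3.2(ii) then applies, and (10) gives $(r_{k+1}/r_k)^2=O(\Gamma_k)$. So there are $K\ge1$ and $\bar r>0$ such that $\Psi_k\le D+1$ and $r_k\le\bar r$ imply
$$\Psi_{k+1}\le\Psi_k-K^{-1}(r_{k+1}/r_k)^2+K\omega(Kr_k)^2. \tag{16}$$

Put $w_0=1$ and $w_k=(K(D+1)/k)^{k/2}$. This sequence is bounded, and $Kw_k\le1/\lfloor k/3\rfloor!$ for large $k$. By (15) and dominated convergence, we can choose $\tau_x$ with
$$\tau_x\sup_kw_k\le\bar r,\qquad K\sum_{k\ge0}\omega(Kw_k\tau_x)^2\le1.$$

Assume that $\Psi_j\le D+1$ and $r_j\le w_jr_0$ for $j\le k$, which is true for $k=0$. Summing (16) gives
$$\Psi_{k+1}+K^{-1}\sum_{j\le k}(r_{j+1}/r_j)^2\le D+1.$$
Hence $\Psi_{k+1}\le D+1$, and the arithmetic–geometric mean inequality gives $r_{k+1}\le w_{k+1}r_0$. By induction, the last display holds for all $k$. □

For example, a modulus equal to $(\ln(1/r))^{-\gamma}$ near zero satisfies (15) exactly when $\gamma>1/2$.

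Yuan (1995) showed that summable steps suffice for convergence of the dense DFP method. Rule (G) is designed to force summability.

**Theorem 3.3** Let $f\in C^2(R^n)$ be strongly convex, with a locally Lipschitz Hessian that lies in $\mathcal S_F$ at every point. For every $x_0$ and $H_0\succ0$, Algorithm 2.1 with rule (G) eventually takes unit steps and converges Q-superlinearly to the minimizer.

*Proof.* Since $\nu_k>0$, test (7) holds for small $\alpha$. It implies $\|g_k\|\le\|g_0\|\prod_j(1+\nu_j)$. Summing it then gives $\sum\|y_k\|<\infty$.

By strong convexity, $\sum\|s_k\|<\infty$. Hence $x_k$ converges, and the numbers $\rho_k=\rho(\bar G_{k+1},\bar G_k)$ are summable.

Since $\lambda\le2\chi(\lambda)+2$, we have $\operatorname{tr}(GH)\le2\Psi_G(H)+2n$. For $\rho_k\le1/2$, it follows that
$$\Psi_{\bar G_{k+1}}(H)\le(1+2\rho_k)\Psi_{\bar G_k}(H)+4n\rho_k.$$

Put $p_k=\Psi_{\bar G_k}(H_k)$. Lemma 3.2(ii), with $G=\bar G_k\in\mathcal S_F$ and $\eta=0$, gives $\Psi_{\bar G_k}(H_{k+1})\le p_k$. So $p_k$ is bounded, and by (8) so are $H_k$ and $H_k^{-1}$. The same lemma, now with a fixed $D$, gives $p_{k+1}\le p_k-c_D\Gamma_k+O(\rho_k)$. Thus $\Gamma_k\to0$.

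By (10), $\|g_k+\bar G_kd_k\|=o(\|g_k\|)$. Since $\bar G_k-\nabla^2f(x_k)\to0$, we have, uniformly for $0<\alpha\le1$,
$$\nabla f(x_k+\alpha d_k)=(1-\alpha)g_k+e,\qquad \|e\|\le\alpha\|g_k\|\big(o(1)+O(\alpha\|g_k\|)\big). \tag{17}$$
The left side of (7) is at most $(1-\alpha/2)\|g_k\|+\frac32\|e\|$. So there is $c>0$ such that, for large $k$, the test holds whenever $\alpha\|g_k\|\le c$.

Consequently $\alpha_k\|g_k\|\ge\min\{\|g_k\|,c/2\}$. But $\alpha_k\|g_k\|=O(\|s_k\|)\to0$, so $g_k\to0$ and eventually $\alpha_k=1$. Now (17) gives $\|g_{k+1}\|=o(\|g_k\|)$. □

## 4. Examples

The first example uses the chain argument of Nesterov (2004). Let $F$ be tridiagonal and $0<\eta<1$. Let $Q$ have ones on its diagonal and $-\eta/2$ on the two adjacent diagonals. Take $f(x)=\frac12x^TQx-e_1^Tx$, $x_0=0$ and $H_0=G=I$. Then Assumption 3.1 holds and $\Delta=0$.

By induction, $x_k\in\operatorname{span}(e_1,\dots,e_k)$ and $H_k-I$ is supported in its leading block of order $k+1$. The Neumann series for $x_*=Q^{-1}e_1$ has nonnegative terms, so $(x_*)_{k+1}\ge(\eta/2)^k$. Therefore
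$$\|x_k-x_*\|\ge(1-\eta)(\eta/2)^k\|x_0-x_*\|,\qquad k<n.$$
Thus the dimension-free rate in Corollary 3.1(i) is optimal up to the constant multiplying $\eta$.

The second example is a converse to Theorem 3.2. Unless $F$ is a permuted block diagonal pattern with full blocks, the variables can be numbered so that
$$(1,2),(2,3)\in F,\qquad (1,3)\notin F. \tag{18}$$

**Theorem 4.1** Assume (18), and fix $\varphi_k=\varphi\in[0,1]$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0+)=0$, and suppose that the series in (15) diverges. Then there is $f\in C^2(R^n)$, with minimizer $0$, such that
$$\nabla^2f(x)\in\mathcal S_F,\qquad\|\nabla^2f(x)-I\|\le\min\{1/2,\omega(\|x\|)\}\quad\text{for all }x,$$
and a run with rule (U) such that
$$x_k\to0,\qquad\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}=\frac1{20}.$$
Along a subsequence, $H_k^{-1}\in\mathcal S_F$ and $H_k\to I$. Hence Q-superlinear convergence fails from starting pairs arbitrarily close to $(x_*,G_*^{-1})$.

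It is enough to treat $n=3$. For larger $n$, add $\frac12\sum_{i>3}x_i^2$ to $f$, set the extra coordinates to zero, and use $P(H\oplus I)=P(H)\oplus I$.

We first prescribe the gradients and then fit a function to them by local corrections of a quadratic. This plan is used for dense methods by Liu *et al.* (2026) and by Xu and Hu (2026).

Call $(H,v)\to(H',v')$ a *move with factor* $t$ if
$$H'=U_\varphi\big(P(H),Hv,v-tv'\big).$$
This is the unit-step iteration in which the gradient changes from $\gamma v$ to $t\gamma v'$, for any $\gamma\ne0$. Put
$$a=\frac{e_1-e_2}{\sqrt2},\quad p=\frac{e_1+e_2}{\sqrt2},\quad q=e_3,\quad v_\pm=\frac{p\pm q}{\sqrt2},\quad A(\mu)=I+(\mu-1)aa^T.$$
Then $A(\mu)^{-1}\in\mathcal S_F$. Let $\mathcal X$ be the five-dimensional space of symmetric matrices $X$ with $a^TXa=0$.

The completion replaces $H_{13}$ by $H_{12}H_{23}/H_{22}$. So, for $H=A(\mu)+X$,
$$H-P(H)=\big(\ell(X)+O(\|X\|^2)\big)J, \tag{19}$$
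where
$$J=(a+p)q^T+q(a+p)^T,\qquad \ell(X)=\frac{a^TXq+\mu\,p^TXq}{1+\mu}.$$

Formula (4) returns $S$ when the residual $r=s-Sy$ vanishes. At $S=A(\mu)$ and $y=v\in\{p,v_\pm\}$, its derivative with respect to $r$ is
$$T_v(r)=rv^T+vr^T-(v^Tr)vv^T.$$
Hence, for $v,v'\in\{p,v_\pm\}$, the derivative of a move at $H=A(\mu)$, $t=0$ is
$$(X,t)\mapsto X-\ell(X)Z_v+tT_v(v'),\qquad Z_v=(I-vv^T)J(I-vv^T). \tag{20}$$
Explicitly,
$$Z_p=aq^T+qa^T,\qquad Z_{v_\pm}=\mp\Big[\frac{av_\mp^T+v_\mp a^T}{\sqrt2}+v_\mp v_\mp^T\Big].$$
So (20) maps $\mathcal X\times R$ into $\mathcal X$. Since $\ell(Z_p)=1/(1+\mu)$ and $\ell(Z_{v_\pm})=1/2$, each map $X\mapsto X-\ell(X)Z_v$ is invertible on $\mathcal X$.

**Lemma 4.1** Let $\mu\in[1/2,2]$, $X\in\mathcal X$ and $\|X\|\le\varepsilon$, with $\varepsilon>0$ sufficiently small. A bounded number of moves, with directions in $\{p,v_\pm\}$, lead from $(A(\mu)+X,p)$ to $(A(\mu'),p)$, where $\mu'=\mu+O(\varepsilon^2)$. Their factors satisfy $\varepsilon\le|t|=O(\varepsilon)$, and all their matrices are $A(\mu)+O(\varepsilon)$. The bounds are uniform in $\mu$ and $X$.

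*Proof.* By compactness, it suffices to treat $\mu$ near a fixed $\mu_0$. A *loop* is a finite sequence of directions in $\{p,v_\pm\}$ that begins and ends at $p$. By (20), the derivative of its final matrix at $\mu_0$ has the form $NX+L\mathbf t$. Here $N$ is invertible on $\mathcal X$ and $\mathbf t$ is the vector of factors.

The ranges of $L$ for the loops $(p,p)$ and $(p,v_\pm,p)$ contain
$$pp^T,\qquad T_{v_\pm}(p)=\frac{3pp^T\pm(pq^T+qp^T)-qq^T}{2\sqrt2},\qquad T_p(v_\pm)-\ell(T_p(v_\pm))Z_{v_\pm}.$$
The first three matrices span the symmetric matrices supported on $\operatorname{span}(p,q)$, which include $T_p(v_\pm)$. Also $\ell(T_p(v_\pm))=\pm\mu_0/(\sqrt2(1+\mu_0))\ne0$. Hence the five matrices span $\mathcal X$.

Choose a loop whose $L$ has maximal rank. Placing another loop, with map $L'$, in front of it gives the range $N\operatorname{ran}L'+\operatorname{ran}L$. Maximality forces $N\operatorname{ran}L'\subset\operatorname{ran}L$ for every such $L'$. Thus $N\mathcal X\subset\operatorname{ran}L$, and $L$ is onto.

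Now traverse this loop twice, and let $L$ refer to the doubled loop. Any factors in either half can be cancelled by the other half. So $\ker L$ lies in no coordinate hyperplane, and it contains a vector $\mathbf t^0$ whose entries all have modulus at least 2.

We seek $\mathbf t=\lambda\mathbf t^0+\xi$, with $\xi\perp\ker L$, such that the final matrix minus $I$ has zero orthogonal projection on $\mathcal X$. The implicit function theorem gives a smooth solution $\xi(\mu,X,\lambda)$ with $\xi(\mu,0,0)=0$ and $\partial_\lambda\xi(\mu_0,0,0)=0$. Near $(\mu_0,0,0)$, therefore, $\|\xi\|\le K_0\|X\|+|\lambda|$ for some $K_0$.

Taking $\lambda=(K_0+1)\varepsilon$ gives the bounds on the factors and the matrices. The final matrix is some $A(\mu')$, and $\mu'-\mu=O(\varepsilon^2)$ because (20) takes values in $\mathcal X$. □

**Lemma 4.2** There is an integer $M$ such that, for all small $\varepsilon>0$, a block of at most $M$ moves leads from $(A(\mu),p)$ to $(A(\mu'),p)$, where

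(i) $\varepsilon^2\le\mu'-\mu=O(\varepsilon)$ if $3/4\le\mu<21/20$;

(ii) $\mu'=1+O(\varepsilon)$ if $21/20\le\mu\le11/10$.

In every move, $v$ is within $O(\varepsilon)$ of $\{a,p,v_\pm\}$ and
$$(H-I)v+tv'=O(\varepsilon). \tag{21}$$
One move in (ii) has factor $1-\mu$. All other factors satisfy $\varepsilon\le|t|=O(\varepsilon)$. The bounds are uniform in $\mu$.

*Proof.* (i) Let $K\ge1$ and $K^2\varepsilon\le1$. Until $K$ is fixed, the implied constants do not depend on it. Put $v=v_++K\varepsilon a$, and make two moves with factor $\varepsilon$:
$$(A(\mu),p)\to(H_1,v)\to(H_2,p).$$
The first gives $H_1=A(\mu)+\varepsilon T_p(A(\mu)v)+O(\varepsilon^2)$. With $S=P(H_1)$, (19) yields
$$a^TSa=\mu+O(\varepsilon^2),\qquad H_1-S=\Big(\frac{\varepsilon\mu}{\sqrt2(1+\mu)}+O(\varepsilon^2)\Big)J.$$

The second move has $s=H_1v$ and $y=v-\varepsilon p$. Its residual is $(H_1-S)v+\varepsilon Sp=O(\varepsilon)$, so $H_2=A(\mu)+O(\varepsilon)$. Moreover,
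$$a^Ts=\mu K\varepsilon+O(\varepsilon),\qquad a^T(s-Sy)=\frac{\varepsilon\mu}{2(1+\mu)}+O(\varepsilon^2),$$
and both $s^Ty$ and $y^TSy$ are $1+O(\varepsilon)$. Since $U_\varphi\succeq U_0$,
$$a^TH_2a\ge a^TSa+\frac{(a^Ts)^2}{s^Ty}-\frac{(a^TSy)^2}{y^TSy}=\mu+\frac{\mu^2K}{1+\mu}\varepsilon^2+O(\varepsilon^2).$$

Now apply Lemma 4.1 at the base value $a^TH_2a$, with a fixed multiple of $\varepsilon$ that is at least $\varepsilon$. This changes the base value by $O(\varepsilon^2)$. Fixing $K$ large enough proves (i).

(ii) Make the moves
$$(A(\mu),p)\to(H_1,a)\to(H_2,a)\to(H_3,p)$$
with factors $\varepsilon$, $1-\mu$ and $\varepsilon$. Then $H_1=A(\mu)+O(\varepsilon)$. Since $U_\varphi(A(\mu),\mu a,\mu a)=I$, both $H_2$ and $H_3$ are $I+O(\varepsilon)$. Finish with Lemma 4.1 as before.

For the move with factor $1-\mu$, (21) follows from $(A(\mu)-I)a+(1-\mu)a=0$. For every other move, both terms in (21) are $O(\varepsilon)$. □

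*Proof of Theorem 4.1.* For a small $\kappa>0$, put
$$\varepsilon_j=\kappa\,\omega\big(\tfrac14(j!)^{-M}\big),\qquad \mathcal J=\{j\ge1:\varepsilon_j\ge1/j\}.$$
For $j\ge3$ we have $((M+1)j)!\ge4(j!)^M$. Monotonicity of $\omega$ and divergence of the series in (15) therefore give $\sum_j\varepsilon_j^2=\infty$. The indices outside $\mathcal J$ contribute at most $\sum j^{-2}$, so $\sum_{j\in\mathcal J}\varepsilon_j^2=\infty$. Also $\varepsilon_j\to0$.

Start from $(I,p)$. For each $j\in\mathcal J$ in turn, apply the appropriate block of Lemma 4.2 with $\varepsilon=\varepsilon_j$. For small $\kappa$, the value $\mu$ stays in $[3/4,11/10]$ and all factors have modulus at most $1/10$.

Because $\sum_{j\in\mathcal J}\varepsilon_j^2=\infty$, case (ii) occurs infinitely often. The values of $\mu$ at its beginning tend to $21/20$, and those at its end tend to 1. The latter give the required subsequence of matrices.

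Number the moves by $k$. Define
$$\gamma_0=1,\quad\gamma_{k+1}=t_k\gamma_k,\quad g_k=\gamma_kv_k,\quad s_k=-H_kg_k,\quad x_k=-\sum_{i\ge k}s_i.$$
Every factor in block $j$ has modulus at least $1/j$. So, within that block, $|\gamma_k|\ge(j!)^{-M}$ and $\varepsilon_j\le\kappa\omega(|\gamma_k|/4)$.

With $y_k=g_{k+1}-g_k$, the vector $y_k-s_k$ is $\gamma_k$ times the left side of (21). Hence
$$\|x_k-g_k\|=\Big\|\sum_{i\ge k}(y_i-s_i)\Big\|=O\big(\kappa\,\omega(|\gamma_k|/4)\,|\gamma_k|\big). \tag{22}$$
Thus $\|x_k\|/|\gamma_k|\to1$, and the upper limit of the error ratios is $\limsup|t_k|=1/20$.

It remains to construct $f$. For small $\kappa$, the second coordinate of $x_k$ has modulus between $0.4|\gamma_k|$ and $0.8|\gamma_k|$. Let $\Theta$ be a smooth function on $R^2$ that equals 1 near the origin and is supported in the disc of radius $1/10$. With $w=g_k-x_k$ and $\xi=x-x_k$, put
$$\zeta_k(x)=\Theta\Big(\frac{(\xi_1,\xi_2)}{|\gamma_k|}\Big)(w_1\xi_1+w_2\xi_2)+\Theta\Big(\frac{(\xi_2,\xi_3)}{|\gamma_k|}\Big)w_3\xi_3.$$
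Then $\nabla\zeta_k(x_k)=w$ and $\nabla^2\zeta_k(x)\in\mathcal S_F$.

The supports lie in the disjoint sets $0.3|\gamma_k|\le|e_2^Tx|\le0.9|\gamma_k|$, on which $\|x\|\ge|\gamma_k|/4$. By (22), the derivatives of $\zeta_k$ of order $i\le2$ are $O(\kappa\,\omega(|\gamma_k|/4)|\gamma_k|^{2-i})$. So $\sum\zeta_k$ converges in $C^2$.

For small $\kappa$, the function $f(x)=\frac12\|x\|^2+\sum_k\zeta_k(x)$ has the stated Hessian bound. It also satisfies $\nabla f(0)=0$ and $\nabla f(x_k)=g_k$. Hence $(x_k,H_k)$ is a run of Algorithm 2.1 on $f$. □

## 5. Conclusions and discussion

With a proper mixture of DFP and BFGS, NMCQN has a local convergence theory that does not deteriorate with the dimension and tolerates small violations of the pattern. Both formulas are used in Lemma 3.2(i). The DFP part absorbs the effect of the secant error on the trace, and the BFGS part supplies the term $\ln(bh)$ that controls the gradient.

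The restriction on the parameter cannot simply be dropped. For every $n\ge2$, every $\eta\in(0,1)$ and all Wolfe constants, Liu *et al.* (2026, Theorem 1) construct a $C^2$ function with $\|\nabla^2f-I\|\le\eta$ and a nonconvergent DFP run whose steps satisfy (6). With the full pattern, this contradicts Theorem 3.1(iii) for $\varphi_k=0$.

We have not settled whether Theorem 3.1 extends to pure BFGS, or whether its line search parts extend to large $\eta$. The constant $\eta_0$ has not been optimized. We make no sharpness claim about (15) for block diagonal patterns, and rule (G) has not been tested numerically.
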